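# A SHORT PROOF OF HESSE'S UNIFORM RATE FOR DECONVOLUTION FROM PARTIALLY CONTAMINATED DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hesse (1995) showed that a deconvoluting kernel estimator recovers the marginal density of a partially contaminated linear process at the almost sure rate $O(n^{-2/5}(\log n)^{9/10})$, uniformly on the real line. We give a short, self-contained proof. We assume geometrically decaying coefficients, innovations with a finite moment of some positive order, a marginal density with two bounded continuous derivatives, a known error characteristic function bounded away from zero, and a band-limited kernel density with mean zero and finite variance. Hesse's further conditions on the tails of the data and of the deconvolution kernel are not needed. The supremum is controlled by one integral of an exponential moment, with no brackets, grids or tail estimates. One additional covariance bound improves the rate to $O((\log n/n)^{2/5})$ for the same estimator and bandwidth.

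*Key words and phrases:* Deconvolution, density estimation, partial contamination, linear process, coupling, uniform convergence.

## 1. Introduction

Let a sequence with unknown marginal density $g$ be observed through additive noise of known distribution. If every observation carries a normal error and $g$ has a fixed finite number of bounded derivatives, the best possible rate for estimating $g$ is logarithmic (Carroll and Hall (1988)). Hesse (1995) found that a fixed proportion of error-free observations restores a polynomial rate, even if they cannot be identified and the underlying sequence is a linear process. His proof truncates the process and compares the truncated and original densities. It then brackets the translates of the kernel, treats the tails separately, and applies Bernstein's inequality to three families of sums.

Lepski and Willer (2017*a*, 2017*b*) study partial contamination for iid data under integral losses. They also describe a multivariate extension of Hesse's result by Yuan and Chen (2002), which we know only through their account. Kulik (2008) treats pointwise deconvolution for linear processes. Uniform bounds on the whole line are usually obtained in one of two ways. The first combines a grid with tail estimates, as in Hansen (2008) for mixing data. The second combines Vapnik–Chervonenkis bounds with Talagrand's inequality, as in Giné and Guillou (2002) and, for iid wavelet deconvolution, Lounici and Nickl (2011). We know of no earlier simplification of Hesse's proof.

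The proof below adapts two known devices. The first is due to Salem and Zygmund (1954), who used it for random trigonometric polynomials. A function with bounded slope stays large on an interval around any point where it is large, so its supremum is controlled by the integral of its exponential. On the line that integral is infinite. We integrate $\cosh-1$ instead, and Plancherel's identity makes the result finite. For related uses of integrated moments of band-limited density estimators, see Hasminskii and Ibragimov (1990).

The second device replaces the remote past of the process by an independent copy, as in Hörmann and Kokoszka (2010, formula (2.4)). We apply it to Bernstein's alternating blocks, with Hesse's logarithmic cut-off. Unlike truncation, it preserves the distribution of each block exactly.

The model is

$$Y(j)=X(j)+T(j)e(j),\qquad X(j)=\sum_{k=0}^{\infty}\rho_k\,\varepsilon(j-k),\qquad j\in\mathbb Z. \tag{1.1}$$

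Here $\{\varepsilon(j)\}$, $\{e(j)\}$ and $\{T(j)\}$ are mutually independent iid sequences, and $T(j)$ is Bernoulli with parameter $1-p\in(0,1)$. The distribution of $T(1)e(1)$ is known, and $Y(1),\dots,Y(n)$ are observed.

Write $\Psi_Z$ for the characteristic function of a random variable $Z$, and $\hat\Psi_Y$ for the empirical characteristic function of the sample. For a kernel variable $W$ and a bandwidth $h=h_n>0$, the estimator of the density $g$ of $X(1)$ is

$$\hat g_n(x)=\frac1{2\pi h}\int_{-1}^{1}e^{-itx/h}\,\hat\Psi_Y(t/h)\,\frac{\Psi_W(t)}{\Psi_{Te}(t/h)}\,dt. \tag{1.2}$$

Hesse takes $h=\lambda(d_n)$ with $\lambda(n)=cn^{-1/5}$ and $d_n=cn/\log n$, that is,

$$h=c\,(\log n/n)^{1/5}. \tag{1.3}$$

Throughout, $c$ denotes positive constants that may vary from place to place but do not depend on $n$, $h$, $x$ or any index.

## 2. Convergence

We use the following conditions.

**A:** $E|\varepsilon(1)|^\alpha<\infty$ for some $\alpha>0$, and $|\rho_k|\le c\rho^k$ for some $\rho\in(0,1)$.

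**B:** $X(1)$ has a twice continuously differentiable density $g$, and $g$, $|g'|$, $|g''|$ are bounded by $M$.

**C:** $\inf_t|\Psi_{Te}(t)|\ge p$.

**D:** $W$ has a density, mean zero and finite variance, and $\Psi_W=0$ outside $[-1,1]$.

Each is contained in Hesse's condition of the same name. We omit his tail Condition E, the decay requirement in his Condition C, the absolute continuity of the innovations and the symmetry of $W$. The next statement therefore includes his Theorem 2.1.

**THEOREM 2.1.** *Assume Conditions* A–D. *If $h\le1$ and $nh/(\log n)^2\to\infty$, then*

$$\sup_{x\in\mathbb R}|\hat g_n(x)-g(x)|=O\!\left(h^2+\frac{\log n}{\sqrt{nh}}\right)\quad a.s. \tag{2.1}$$

*In particular, for the bandwidth* (1.3),

$$P\Big(\limsup_{n\to\infty}\,n^{2/5}(\log n)^{-9/10}\sup_{x\in\mathbb R}|\hat g_n(x)-g(x)|<\infty\Big)=1 .$$

**PROOF.** Let $n$ be large, so that in particular $1/n\le h\le 1$.

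*Bias.* Since $E\hat\Psi_Y=\Psi_X\Psi_{Te}$, Fourier inversion shows that $E\hat g_n$ is the continuous density of $X(1)+hW$, with $W$ independent of $X(1)$. Thus $E\hat g_n(x)=Eg(x-hW)$. Taylor's formula and $EW=0$ give

$$\sup_x|E\hat g_n(x)-g(x)|\le \tfrac12Mh^2\,EW^2. \tag{2.2}$$

*The kernel.* We have

$$\hat g_n(x)=\frac{2}{\pi p\,nh}\sum_{j=1}^nK(x-Y(j)),\qquad K(u)=\frac p4\int_{-1}^1e^{-itu/h}\frac{\Psi_W(t)}{\Psi_{Te}(t/h)}\,dt .$$

The function $K$ is real, because changing the sign of $t$ conjugates the integrand. The integrand has modulus at most $1/p$ by Condition C. This bound and Plancherel's identity give

$$|K|\le\frac12,\qquad |K'|\le\frac1{4h}\le \frac n4,\qquad \int K^2\le \frac{\pi h}{4}\le h. \tag{2.3}$$

The density of $Y(1)$ is an average of translates of $g$, so it is bounded by $M$. Hence $v(x)=EK(x-Y(1))^2$ satisfies

$$\sup_x v(x)\le Mh,\qquad \int v(x)\,dx=\int K^2\le h. \tag{2.4}$$

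*Coupling.* Put $a=\min(\alpha,1)$. Condition A and the subadditivity of $|\cdot|^a$ give

$$E\Big|\sum_{k\ge l}\rho_k\varepsilon(j-k)\Big|^a\le c\rho^{al},\qquad l\ge0. \tag{2.5}$$

Let $m$ be the least integer with $\rho^{am}\le n^{-5}$, so that $m$ is of order $\log n$. Cut $\{1,\dots,n\}$ into the blocks $B_i=\{j\le n:(i-1)m<j\le im\}$. There are $\lceil n/m\rceil\le 2n/m$ of them.

Enlarge the probability space to carry independent copies $\varepsilon_1(\cdot),\varepsilon_2(\cdot),\dots$ of the sequence $\varepsilon(\cdot)$, independent of all variables in (1.1). For $j\in B_i$, define $Y^*(j)$ by (1.1), with $\varepsilon(l)$ replaced by $\varepsilon_i(l)$ whenever $l\le(i-2)m$.

The vector $(Y^*(j))_{j\in B_i}$ has the same distribution as $(Y(j))_{j\in B_i}$. It depends only on $\varepsilon_i(\cdot)$, on the $\varepsilon(l)$ with $(i-2)m<l\le im$, and on the errors in $B_i$. So the vectors with odd $i$ are mutually independent, as are those with even $i$.

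Only terms with $k>m$ have been changed, so (2.5) gives $E|Y(j)-Y^*(j)|^a\le cn^{-5}$. By Markov's inequality,

$$P\Big(\max_{j\le n}|Y(j)-Y^*(j)|>n^{-2}\Big)\le n\cdot n^{2a}\cdot cn^{-5}\le cn^{-2}. \tag{2.6}$$

Outside this event, (2.3) shows that replacing $Y$ by $Y^*$ changes $\sum_{j\le n}K(x-Y(j))$ by at most $1$, simultaneously for all $x$.

*The supremum.* Define

$$\xi_i(x)=\frac1m\sum_{j\in B_i}\big\{K(x-Y^*(j))-EK(x-Y(j))\big\}.$$

These random functions have mean zero. By (2.3) they are bounded by $1$ and have Lipschitz constant at most $n$. The Cauchy–Schwarz inequality gives $E\xi_i(x)^2\le v(x)$. By (2.4), therefore,

$$\int\sum_iE\xi_i(x)^2\,dx\le n,\qquad \sup_x\sum_iE\xi_i(x)^2\le\sigma^2, \tag{2.7}$$

where $\sigma^2=2Mnh/m$. For large $n$ we have $\sigma^2\ge\log n$.

Lemma 2.1 below now applies to the sum of the $\xi_i$ over odd $i$ and to the sum over even $i$. Each has supremum norm at most $8\sigma\sqrt{\log n}$, except on an event of probability at most $n^{-2}$. Together with (2.6), this yields

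$$P\Big(\sup_x\Big|\sum_{j=1}^n\big\{K(x-Y(j))-EK(x-Y(j))\big\}\Big|>1+16m\sigma\sqrt{\log n}\Big)\le cn^{-2}.$$

By the Borel–Cantelli lemma,

$$\sup_x|\hat g_n(x)-E\hat g_n(x)|=O\!\left(\frac{m\sigma\sqrt{\log n}}{nh}\right)\quad\text{a.s.} \tag{2.8}$$

Since $m\sigma=O(\sqrt{nh\log n})$, this and (2.2) prove (2.1). For the bandwidth (1.3), the two terms in (2.1) have orders $n^{-2/5}(\log n)^{2/5}$ and $n^{-2/5}(\log n)^{9/10}$. ∎

It remains to prove the lemma.

**LEMMA 2.1.** *Let $n\ge3$. Let $S$ be a sum of at most $n$ independent random functions $\xi_i:\mathbb R\to[-1,1]$, each with mean zero at every point and Lipschitz constant at most $n$. Suppose that $V(x)=\sum_iE\xi_i(x)^2$ satisfies $\int V\le n$ and $\sup V\le\sigma^2$, where $\sigma\ge\sqrt{\log n}$. Then*

$$P\Big(\sup_{x\in\mathbb R}|S(x)|>8\sigma\sqrt{\log n}\Big)\le n^{-2}.$$

**PROOF.** Put $\theta=\sqrt{\log n}/\sigma\le1$ and

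$$J=\int_{\mathbb R}\big(\cosh(\theta S(x))-1\big)\,dx .$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, independence gives $Ee^{\pm\theta S(x)}\le e^{\theta^2V(x)}$. Hence

$$E\cosh(\theta S(x))-1\le e^{\theta^2V(x)}-1\le\theta^2V(x)\,e^{\theta^2\sigma^2}\le nV(x).$$

The integrand of $J$ is nonnegative, so Tonelli's theorem gives $EJ\le n^2$.

Suppose that $|S(x_0)|>8\sigma\sqrt{\log n}$ for some $x_0$. The function $S$ has Lipschitz constant at most $n^2$, and $\sigma\sqrt{\log n}\ge1$. So $\theta|S(x)|\ge7\log n$ whenever $|x-x_0|\le n^{-2}$, and

$$J\ge2n^{-2}\big(\tfrac12n^7-1\big)\ge n^4.$$

By Markov's inequality this has probability at most $n^{-2}$. ∎

*Remark 1.* The proof of Theorem 2.1 is now complete. It never needs to know where the data lie or how fast $K$ decays, because the bound on $\int v$ accounts for the whole line at once. This is why Hesse's two tail conditions disappear. His comparison of the truncated and original densities disappears because $Y^*(j)$ has exactly the distribution of $Y(j)$.

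*Remark 2.* The product form of the error $T(j)e(j)$ plays no role. Theorem 2.1, and Theorem 2.2 below, hold for any iid errors that are independent of the innovations and have a known characteristic function bounded away from zero. One takes $p$ to be that lower bound. Hesse's Remark 1 makes this extension under his Condition E, for twice continuously differentiable characteristic functions.

The Cauchy–Schwarz bound $E\xi_i(x)^2\le v(x)$ ignores the decay of correlations within a block. Taking that decay into account sharpens the rate.

**THEOREM 2.2.** *Under Conditions* A–D *and with the bandwidth* (1.3),

$$\sup_{x\in\mathbb R}|\hat g_n(x)-g(x)|=O\big((\log n/n)^{2/5}\big)\quad a.s.$$

**PROOF.** We first show that, for all $x$ and $k\ge1$,

$$\big|\operatorname{cov}\big(K(x-Y(0)),K(x-Y(k))\big)\big|\le ch\,(h+\rho^k)^{1/2}. \tag{2.9}$$

Write $X(k)=U+R$, where $U=\sum_{l<k}\rho_l\varepsilon(k-l)$. The variables $U$, $T(k)e(k)$ and the pair $(R,Y(0))$ are mutually independent. Let $w$ be the continuous density of $W$, and put $G(z)=Ew((z-U)/h)\ge0$. Fourier inversion gives

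$$EK\big(z-U-T(k)e(k)\big)=\tfrac{\pi p}2\,G(z).$$

Conditioning on $(R,Y(0))$ shows that the covariance in (2.9) equals $\frac{\pi p}{2}\operatorname{cov}(K(x-Y(0)),G(x-R))$. Its square is therefore at most

$$c\,v(x)\,EG(x-R)^2\le c\,v(x)\,(\sup G)\,EG(x-R)\le ch^2\sup G.$$

The last step uses (2.4) and $EG(x-R)=Ew((x-X(k))/h)\le Mh$.

To bound $\sup G$, use (2.5) and Markov's inequality to choose $b$, independent of $k$, with $P(|R|\le b\rho^k)\ge1/2$. By independence, for every $z$,

$$\tfrac12P(|U-z|\le h)\le P\big(|X(k)-z|\le h+b\rho^k\big)\le2M(h+b\rho^k).$$

By Condition D, $\Psi_W$ is twice continuously differentiable and has compact support. Two integrations by parts give $w(u)\le c/(1+u^2)$. Summing over intervals of length $2h$, we obtain

$$G(z)\le\sum_{r\in\mathbb Z}\ \sup_{|u-2r|\le1}w(u)\;P\big(|U-z+2rh|\le h\big)\le c(h+\rho^k).$$

This proves (2.9).

Each coupled block has the distribution of the original block. Stationarity, (2.4) and (2.9) therefore give

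$$E\xi_i(x)^2\le\frac{ch}{m}\Big(1+\sum_{k=1}^{m-1}(h+\rho^k)^{1/2}\Big)\le\frac{ch}m,$$

because $m\sqrt h\to0$. Thus (2.7) holds with $\sigma^2=cnh/m^2$, which still exceeds $\log n$ for large $n$. The derivation of (2.8) is unchanged, and its right-hand side becomes $O(\sqrt{\log n/(nh)})$. For the bandwidth (1.3), both this term and the bias (2.2) are $O((\log n/n)^{2/5})$. ∎

The order $(\log n/n)^{2/5}$ is the minimax order in the uniform norm for twice differentiable densities and iid uncontaminated data (Khas'minskii (1978)). For uncontaminated time series, Wu *et al.* (2010) obtain sharp uniform rates under conditions on the conditional density given the past. Theorem 2.2 assumes smoothness of the marginal density only.

## References

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density, *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 907–921.

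Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data, *Econometric Theory*, **24**, 726–748.

Hasminskii, R. and Ibragimov, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory, *Ann. Statist.*, **18**, 999–1010.

Hesse, C. H. (1995). Deconvolving a density from contaminated dependent observations, *Ann. Inst. Statist. Math.*, **47**, 645–663.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data, *Ann. Statist.*, **38**, 1845–1884.

Khas'minskii, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric, *Theory Probab. Appl.*, **23**, 794–798.

Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences, *Electron. J. Stat.*, **2**, 722–740.

Lepski, O. V. and Willer, T. (2017*a*). Estimation in the convolution structure density model. Part I: oracle inequalities, arXiv:1704.04418.

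Lepski, O. V. and Willer, T. (2017*b*). Estimation in the convolution structure density model. Part II: adaptation over the scale of anisotropic classes, arXiv:1704.04420.

Lounici, K. and Nickl, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators, *Ann. Statist.*, **39**, 201–231.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs, *Acta Math.*, **91**, 245–301.

Wu, W. B., Huang, Y. and Huang, Y. (2010). Kernel estimation for time series: An asymptotic theory, *Stochastic Process. Appl.*, **120**, 2412–2431.

Yuan, M. and Chen, J. (2002). Deconvolving multidimensional density from partially contaminated observations, *J. Statist. Plann. Inference*, **104**, 147–160.
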